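\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\VP}{\mathcal{VP}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\vol}{vol}
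\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmina}{argmin^{I}}
\DeclareMathOperator{\argminb}{argmin^{II}}
\DeclareMathOperator{\wargmin}{wargmin}

\title{Exact Vectorization of Almost All Minimal Values\\ of Compact Tame Set Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider set optimization problems ordered by the lower set less relation, together with the multiobjective problems with $p$ slack vectors that Eichfelder, Quintana and Rocktäschel proposed as replacements. The known exactness results for this scheme need finiteness, polyhedrality or convexity. We assume instead that the graph of the objective is compact, and that the graph and the ordering cone are semialgebraic or, more generally, definable in an o-minimal structure. Let $d$ be the dimension of the set of minimal values, in the classical (type-one) sense. We prove that, outside a closed nowhere dense subset of dimension less than $d$, every minimal value is attained by an exact minimal solution of the scheme for a finite, locally bounded $p$. For semialgebraic data, the minimal values missed at level $p$ have $d$-dimensional measure $O(p^{-\gamma})$, where $\gamma>0$ depends on the problem. If the objective is also continuous, $d+1$ slack vectors suffice to obtain all nonexceptional minimal values from local weakly minimal solutions. Examples show that the exceptional set can be nonempty, that $p$ need not be globally bounded, and that for $C^\infty$ data the scheme can miss almost every solution.
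\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 90C29, 90C48, 49J53, 14P10, 03C64}

\section{Introduction}

A set optimization problem assigns a whole set of outcome vectors to each decision, and asks for the decisions whose sets cannot be improved with respect to a given set relation. Robust multiobjective optimization \cite{EIS} is a prominent source of such problems, and many others are described in \cite{KTZ}. Comparing two sets involves infinitely many scalar inequalities in general. A basic question, for theory and computation alike, is therefore when finitely many objectives are enough to identify an optimal decision.

\paragraph{Literature Review.}
Jahn \cite{Jahn15,Jahn22} showed how to rewrite set optimization problems as vector optimization problems with infinitely many objectives. For convex values, Eichfelder and Rocktäschel \cite{ER} obtained finite dimensional approximations by retaining finitely many linear functionals. Our starting point is the scheme of Eichfelder, Quintana and Rocktäschel \cite{EQR}, which needs no convexity. Its $p$-th member $(\VP_p)$ minimizes $p$ slack vectors chosen from the value $F(x)$ of the objective. It was carried over to robust multiobjective optimization in \cite{EQ}.

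It is shown in \cite{EQR} that, for each $\varepsilon>0$, a weakly minimal solution of the set-valued problem is an $\varepsilon$-solution of $(\VP_p)$ for some $p$ depending on $\varepsilon$. Under compactness, every value of $F$ is moreover dominated by the value at a limit of exact solutions of the scheme \cite[Theorem 3.9]{EQR}. Exactness for a finite $p$ is proved there for weakly minimal solutions in four cases: a finite feasible set, values with boundedly many minimal elements, polytopes with boundedly many vertices, and a convex graph. In the last case, under mild regularity conditions, $p=n+1$ suffices for $n$ decision variables. Parallel results for the scheme of \cite{ER} are given in \cite{EGQR}. These exactness results do not cover, for instance, the image $F(x)=f(x,U)$ of a ball $U$ under a general polynomial map $f$.

Two other lines of work are related to ours. In multiobjective optimization, Helly's theorem bounds the number of criteria needed to decide Pareto optimality under generalized convexity \cite{EN}. In scalar semialgebraic optimization, many favorable properties hold for generic data \cite{DIL}, among them the finite convergence of Lasserre's hierarchy \cite{Nie}. Our result is generic in a different sense. It holds for every instance in the class, and the exceptions form a thin part of the solution set of that instance.

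\paragraph{Contributions.}
We prove an exactness theorem for all problems in which the graph of $F$ is compact and the data are \emph{tame}, that is, definable in an o-minimal structure. This includes models built from polynomials, exponentials, logarithms and analytic functions on compact boxes. We require no convexity, continuity or constraint qualification, and we do not perturb the data. Let $d\le n$ be the dimension of the set of minimal values. Minimality is meant in the classical sense, called type-one in \cite{EQR}. The results are of three kinds.
\begin{itemize}
\item \emph{Finite exactness.} Outside a closed nowhere dense set $Z$ of dimension less than $d$, every minimal value comes from an exact global minimal solution of some $(\VP_p)$. One $p$ serves for each compact set of minimal values that avoids $Z$. For semialgebraic data, the $d$-dimensional measure of the minimal values missed by $(\VP_p)$ decays polynomially in $p$ (Theorem \ref{thm:main}). Analogous statements hold for the scheme of \cite{ER} with any sufficiently fine grid when the values are convex, and for the upper set less and set less relations when $F$ is continuous (Corollary \ref{cor:others}).

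\item \emph{The local number of slack vectors.} If $F$ is continuous, all minimal values outside $Z$ come from local weakly minimal solutions of the single problem $(\VP_{d+1})$, and $d+1$ cannot be lowered (Theorem \ref{thm:local} and Example \ref{ex:simplex}). In this local form, the number $n+1$ from the convex theory remains valid without convexity.

\item \emph{Sharpness.} The set $Z$ can be nonempty, $p$ need not be globally bounded, and the decay need not be faster than polynomial. Type-one minimality cannot be replaced by type-two or weak minimality. Nor can tameness be replaced by smoothness: we construct a $C^\infty$ problem whose solution set has positive measure, while all problems $(\VP_p)$ together find only a null set (Examples \ref{ex:Z}--\ref{ex:smooth}).
\end{itemize}

The difficulty lies with competitors close to a given solution, since they almost tie with it in all of the infinitely many criteria. We use the fact that only \emph{minimal} competitors have to be excluded, and that these are pairwise incomparable. Suppose that, throughout a smooth piece of the minimal set, the gradients of the criteria failed to span the tangent space positively. We could then integrate a vector field along which no criterion increases, and this would produce two comparable minimal values. Hence the gradients span positively somewhere in each piece, and finitely many of them already do so. A dimension count shows that, generically, no other minimal values accumulate at such a piece.

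\paragraph{Organization.}
Section \ref{sec:prelim} fixes the setting and recalls the tools from tame geometry. Section \ref{sec:families} proves a finiteness theorem for tame families of scalar objectives. In Section \ref{sec:exact} we deduce the exactness results and give the examples. Section \ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

We write $\Int A$, $\cl A$, $\conv A$ and $|A|$ for the interior, closure, convex hull and cardinality of a set $A$. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\B$, and $[p]:=\{1,\dots,p\}$. Lebesgue measure is denoted by $\vol$, and $d$-dimensional Hausdorff measure by $\Hd$. Inequalities between functions are understood pointwise.

An \emph{o-minimal structure} on the real field is a collection of subsets of the spaces $\R^k$, called \emph{definable}, with the following properties. It contains all semialgebraic sets, it is closed under Boolean operations, products and coordinate projections, and its members in $\R$ are finite unions of points and intervals. A map is definable if its graph is. Any set described by a first-order formula in definable objects is again definable, and we use this without comment. The structure is \emph{polynomially bounded} if every definable function $\R\to\R$ grows at most polynomially at infinity. The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. Adding the exponential function to the latter gives an o-minimal structure that is not polynomially bounded. We fix one o-minimal structure throughout.

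\begin{Proposition}[\cite{vdD,vdDM}]\label{prop:tame}
Let $A\subseteq\R^k$ be definable.
\begin{enumerate}
\item\label{t:cell} Given a definable map on $A$, there is a partition of $A$ into finitely many cells on each of which the map is $C^1$. Each cell is a point or an embedded $C^1$ submanifold that is definably diffeomorphic to an open subset of a Euclidean space.
\item\label{t:dim} The largest dimension of these cells depends only on $A$ and is denoted by $\dim A$, with $\dim\emptyset=-\infty$. Definable maps do not increase dimension. If $A\ne\emptyset$, then $\dim(\cl A\setminus A)<\dim A$. In particular, if $\Int A=\emptyset$, then $\dim A<k$ and $A$ is nowhere dense.
\item\label{t:choice} A definable family of nonempty sets has a definable selection. A definable equivalence relation on $A$ has a definable set of representatives.
\item\label{t:unif} The members of a definable family have a uniformly bounded number of connected components.
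\item\label{t:poly} Suppose that the structure is polynomially bounded. If a definable function $\varphi\ge0$ satisfies $\varphi(\delta)\to0$ as $\delta\downarrow0$, then $\varphi(\delta)=O(\delta^\gamma)$ for some $\gamma>0$.
\end{enumerate}
\end{Proposition}

We also use Steinitz's theorem \cite{DGK}: if $\Gamma\subseteq\R^k$, $k\geq1$, and $0\in\Int\conv\Gamma$, then $0\in\Int\conv\Gamma'$ for some $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\le2k$.

The data of our set optimization problem are as follows.

\begin{Assumption}\label{ass:sp}
The cone $K\subseteq\R^m$ is closed, convex, pointed and definable, and $e\in\Int K$. The set $\Omega\subseteq\R^n$ is nonempty, the mapping $F:\Omega\rightrightarrows\R^m$ has nonempty values, and $\gph F:=\{(x,y)\mid x\in\Omega,\ y\in F(x)\}$ is compact and definable.
\end{Assumption}

Apart from definability, this is the setting of \cite[Theorem 3.9]{EQR}. Both $\Omega$ and $F(\Omega):=\bigcup_{x\in\Omega}F(x)$ are compact and definable. We call $F$ continuous if it is continuous on $\Omega$ for the Hausdorff distance $d_H$. This is not part of the assumption.

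We write $y\preceq_Ky'$ if $y'-y\in K$, and $\Min(A,K)$ for the set of minimal elements of $A$ in this order. If $A$ is compact, then $A\subseteq\Min(A,K)+K$; see \cite[Proposition 2.1]{EQR}. The lower set less relation is defined by $A\preceq^\ell_KB:\Leftrightarrow B\subseteq A+K$, and we study
\begin{equation}\label{sp}\tag{$\mathcal{SP}$}
\preceq^\ell_K\text{-}\min_x\ F(x)\quad\text{s.t.}\quad x\in\Omega.
\end{equation}

\begin{Definition}[\cite{EQR}]
A point $\bar x\in\Omega$ is called
\begin{enumerate}
\item type-one minimal if every $x\in\Omega$ with $F(x)\preceq^\ell_KF(\bar x)$ satisfies $F(\bar x)\preceq^\ell_KF(x)$;
\item type-two minimal if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+(K\setminus\{0\})$;
\item weakly minimal if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+\Int K$.
\end{enumerate}
The corresponding sets are $\argmina\eqref{sp}\subseteq\argminb\eqref{sp}\subseteq\wargmin\eqref{sp}$.
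\end{Definition}

The relation $\preceq^\ell_K$ sees only the sets $F(x)+K$. We therefore call the sets $F(\bar x)+K$ with $\bar x\in\argmina\eqref{sp}$ the \emph{minimal values} of \eqref{sp}.

For $p\in\N$, the scheme of \cite{EQR} replaces \eqref{sp} by the multiobjective problem
\begin{equation}\label{vp}\tag{$\mathcal{VP}_p$}
\preceq_{K^p}\text{-}\min_{x,y^1,\dots,y^p}\ (y^1,\dots,y^p)\quad\text{s.t.}\quad x\in\Omega,\quad y^i\in F(x)\ \text{ for } i\in[p].
\end{equation}
A feasible point $(\bar x,\bar y^1,\dots,\bar y^p)$ is \emph{minimal} if every feasible point with $y^i\preceq_K\bar y^i$ for all $i$ has $y^i=\bar y^i$ for all $i$. It is \emph{weakly minimal} if no feasible point has $\bar y^i-y^i\in\Int K$ for all $i$. The projections of these two solution sets to $\R^n$ are $\argmin_x\eqref{vp}\subseteq\wargmin_x\eqref{vp}$. By \cite[Propositions 3.1 and 3.2]{EQR}, both increase with $p$, and
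\begin{equation}\label{eq:known}
\argmin_x\eqref{vp}\subseteq\argminb\eqref{sp},\qquad \wargmin_x\eqref{vp}\subseteq\wargmin\eqref{sp}.
\end{equation}
We are concerned with the opposite direction, namely with the solutions of \eqref{sp} that the scheme reaches.

\section{Tame Families of Objectives}\label{sec:families}

In this section we minimize a family of scalar objectives $h(\cdot,y)$, indexed by $y\in Y$, simultaneously. This covers several set relations and vectorization schemes at once.

\begin{Assumption}\label{ass:h}
The sets $\Omega\subseteq\R^n$ and $Y\subseteq\R^l$ are nonempty, compact and definable. The function $h:\Omega\times Y\to\R$ is bounded and definable. Each $h(\cdot,y)$ is lower semicontinuous, and the functions $h_x:=h(x,\cdot)$, $x\in\Omega$, are uniformly equicontinuous.
\end{Assumption}

Assumption \ref{ass:h} is in force throughout the section. Call $\bar x\in\Omega$ \emph{$h$-minimal} if $h_x\le h_{\bar x}$ implies $h_x=h_{\bar x}$. By Proposition \ref{prop:tame}\ref{t:choice}, we can fix a definable set $S$ of $h$-minimal points that contains exactly one point for each function $h_{\bar x}$ with $\bar x$ $h$-minimal. Thus
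\begin{equation}\label{eq:antichain}
x,\bar x\in S,\quad h_x\le h_{\bar x}\quad\Longrightarrow\quad x=\bar x.
\end{equation}
We set
\[
d:=\dim S,\qquad \rho(x,x'):=\max_{y\in Y}|h_x(y)-h_{x'}(y)|.
\]
Then $\rho$ is a definable metric on $S$, and it is totally bounded by the Arzelà--Ascoli theorem. Any two choices of $S$ are definably isometric, so $d$ does not depend on the choice. The space $(S,\rho)$ need not be compact, and its topology may differ from the Euclidean one.

Our first lemma uses only compactness.

\begin{Lemma}\label{lem:dom}
The following statements hold.
\begin{enumerate}
\item\label{d:dom} For every $x\in\Omega$ there is $s\in S$ with $h_s\le h_x$.
\item\label{d:gap} For every $\bar x\in S$ and $r>0$ there is $\eta>0$ such that each $s\in S$ with $h_s\le h_{\bar x}+\eta$ satisfies $\rho(s,\bar x)<r$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $(y_j)_{j\in\N}$ be dense in $Y$. The lower semicontinuous function $\sum_j2^{-j}h(\cdot,y_j)$ attains its minimum on the compact set $\{x'\in\Omega\mid h_{x'}\le h_x\}$. Every minimizer is $h$-minimal, and we take its representative in $S$.

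(ii) Otherwise there are $s_j\in S$ with $h_{s_j}\le h_{\bar x}+1/j$ and $\rho(s_j,\bar x)\ge r$. Along a subsequence, $s_j$ converges in $\R^n$ to some $x\in\Omega$, and $h_{s_j}$ converges uniformly to some $g$. Lower semicontinuity gives $h_x\le g\le h_{\bar x}$. Since $\bar x$ is $h$-minimal, $g=h_{\bar x}$. This contradicts $\rho(s_j,\bar x)\ge r$.
\end{proof}

For $y\in Y$ and $\delta>0$, put $Y_\delta(y):=Y\cap(y+\delta\B)$. The next lemma is the central step. It turns the incomparability \eqref{eq:antichain} into a first-order condition on finitely many objectives.

\begin{Lemma}\label{lem:span}
Let $k\ge1$, let $U\subseteq\R^k$ be nonempty, open and definable, and let $\sigma:U\to S$ be definable and injective. Put $g(u,y):=h(\sigma(u),y)$. Then there are a closed ball $B\subseteq U$ of positive radius, points $y^1,\dots,y^q\in Y$ with $q\le2k$, and $\delta>0$ such that:
\begin{enumerate}
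\item\label{s:cont} $\sigma:B\to(S,\rho)$ is continuous;
\item\label{s:grad} the functions $g_i:=g(\cdot,y^i)$ are $C^1$ near $B$, and $0\in\conv\{\nabla g_i(u)\mid i\in[q]\}$ for every $u\in B$;
\item\label{s:sep} for all distinct $u,u'\in B$ there is $i\in[q]$ with $g(u',\cdot)>g(u,\cdot)$ on $Y_\delta(y^i)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: continuity.} Let $(y_j)_{j\in\N}$ be dense in $Y$. Each $g(\cdot,y_j)$ is continuous outside a null set, by Proposition \ref{prop:tame}\ref{t:cell}. By equicontinuity, $\sigma$ is $\rho$-continuous wherever all of these functions are continuous. The set of discontinuities of $\sigma$ is thus null and definable, hence nowhere dense. After shrinking $U$, we may assume that $\sigma$ is $\rho$-continuous. Then $g$ is continuous on $U\times Y$.

\emph{Step 2: differentiability.} Let $G$ be the set of points of $U\times Y$ that have a relative neighborhood on which $\nabla_ug$ exists and is continuous. This set is definable and relatively open.

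It is also dense. Indeed, partition $U\times Y$ into finitely many cells on which $g$ is $C^1$. Every nonempty relatively open set has a nonempty relatively open subset in which one cell $D$ is dense. Since $D$ is locally closed, this subset contains a nonempty relatively open product $U'\times Y'\subseteq D$. At its points, all vectors $(v,0)$ are tangent to $D$. Hence $\nabla_ug$ exists and is continuous there.

For $y\in Y$, put $N_y:=\{u\in U\mid(u,y)\notin G\}$. For each nonempty member $U'$ of a countable base of $U$, the projection of $G\cap(U'\times Y)$ to $Y$ is open and dense in $Y$. By Baire's theorem, there is a dense set $Y^*\subseteq Y$ such that $\Int N_y=\emptyset$ for all $y\in Y^*$. For these $y$, the definable set $N_y$ is a finite union of $C^1$ submanifolds of dimension less than $k$.

\emph{Step 3: directions along which no objective increases.} Consider the definable family of cones
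\[
C(u):=\{v\in\R^k\mid\nabla_ug(u,y)^\top v\le0\ \text{ for all $y$ with }(u,y)\in G\}.
\]
We claim that $C(u_0)=\{0\}$ for some $u_0\in U$. Suppose not. By Proposition \ref{prop:tame}\ref{t:choice} and \ref{t:cell}, there is a field of unit vectors $\xi(u)\in C(u)$ that is $C^1$ on a nonempty open subset of $U$. Choose a flow box there, that is, a $C^1$ diffeomorphism $\Phi$ from $(-\alpha,\alpha)\times W$ onto an open subset of $U$ with
\[
\partial_t\Phi(t,w)=\xi(\Phi(t,w)).
\]
Here $W$ is an open ball in $\R^{k-1}$, or a point if $k=1$. We do not need $\Phi$ to be definable.

Fix $y\in Y^*$. For almost every $w\in W$, the set $\{t\mid\Phi(t,w)\in N_y\}$ is countable. For $k=1$ this holds because $N_y$ is finite. For $k\ge2$, project the manifolds that make up $\Phi^{-1}(N_y)$ to $W$. Those of dimension less than $k-1$ have null image. For those of dimension $k-1$, Sard's theorem for $C^1$ maps between manifolds of equal dimension shows that almost every $w$ is a regular value, and the fiber over a regular value is discrete.

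For such $w$, the function $t\mapsto g(\Phi(t,w),y)$ is continuous, and outside a countable set it has the derivative $\nabla_ug^\top\xi\le0$. It is therefore nonincreasing. By the continuity of $g$, the same is true for all $w\in W$ and all $y\in Y$. Consequently,
\[
h_{\sigma(\Phi(t,w))}\le h_{\sigma(\Phi(0,w))}\qquad\text{for }0<t<\alpha.
\]
As $\sigma\circ\Phi$ is injective, this contradicts \eqref{eq:antichain}. The claim is proved.

\emph{Step 4: selection of finitely many objectives.} Since $C(u_0)=\{0\}$, the separation theorem gives $0\in\Int\conv\{\nabla_ug(u_0,y)\mid(u_0,y)\in G\}$. By Steinitz's theorem, there are $q\le2k$ points $y^i$ with $(u_0,y^i)\in G$, and $c>0$, such that the vectors $a^i:=\nabla_ug(u_0,y^i)$ satisfy
\[
\max_{i\in[q]}\,(a^i)^\top v\ge2c\|v\|\qquad\text{for all }v\in\R^k.
\]
Choose a closed ball $B$ around $u_0$ and $\delta>0$ such that, for every $i$, the set $B\times Y_\delta(y^i)$ lies in $G$ and $\|\nabla_ug-a^i\|\le c$ on it. For each $v$ there is then an index $i$ with
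\[
\nabla_ug(u,y)^\top v\ge c\|v\|\qquad\text{for all }(u,y)\in B\times Y_\delta(y^i).
\]
This gives \ref{s:grad} by separation. Taking $v=u'-u$ and integrating along the segment from $u$ to $u'$ gives \ref{s:sep}.
\end{proof}

The local property that we are aiming for is the following.

\begin{Definition}
Let $k\ge0$ be an integer. A set $V\subseteq S$ is $k$-separated if there are $\delta>0$ and nonempty sets $T,T'\subseteq Y$, with $|T|\le\max\{1,2k\}$ and $|T'|\le k+1$, such that for all distinct $x,\bar x\in V$:
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item\label{S1} $h_x>h_{\bar x}$ on $Y_\delta(y)$ for some $y\in Y$;
\item\label{S2} $h_x(y)>h_{\bar x}(y)$ for some $y\in T$;
\item\label{S3} $h_x(y)\ge h_{\bar x}(y)$ for some $y\in T'$.
\end{enumerate}
\end{Definition}

This property is preserved when $V$ is made smaller or $k$ larger. Lemma \ref{lem:span} compares points of one parametrized piece of $S$ only, while other parts of $S$ might accumulate at that piece in the metric $\rho$. The next proof excludes this generically by a dimension count. For related results on the generic continuity of tame set-valued maps and on the topology of definable metric spaces, see \cite{DP} and \cite{Wal}.

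\begin{Lemma}\label{lem:open}
Let $O\subseteq S$ be definable and $\rho$-open, and let $A\subseteq O$ be nonempty and definable with $\dim A=\dim O=k$. Then $A$ contains a nonempty $k$-separated set that is open in $(S,\rho)$.
\end{Lemma}

\begin{proof}
If $k=0$, then $O$ is finite, and any singleton in $A$ will do. Let $k\ge1$. A $k$-dimensional cell of $A$ provides a definable injection $\sigma:U\to A$ with $U\subseteq\R^k$ open and nonempty. We apply Lemma \ref{lem:span} and keep its notation. By part \ref{s:sep} of that lemma, $\sigma(B)$ satisfies \ref{S1} and \ref{S2} with $T=\{y^1,\dots,y^q\}$.

\emph{Step 1: openness.} For $x\in S$, define
\[
H(x):=\big(h(x,y^1),\dots,h(x,y^q)\big),\qquad\Delta(x):=\min_{u\in B}\rho(x,\sigma(u)).
\]
Both maps are definable and $\rho$-continuous, and $H\circ\sigma$ is injective on $B$. Since $\sigma(B)$ is $\rho$-compact, $\Delta$ is positive outside $\sigma(B)$. Hence
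\[
E:=\{(H(x),\Delta(x))\mid x\in O\setminus\sigma(B)\}
\]
is a definable subset of $\R^q\times(0,\infty)$ with $\dim E\le k$. Let
\[
N:=\{u\in B\mid(H(\sigma(u)),0)\in\cl E\}.
\]
The set $N$ is mapped definably and injectively into $\cl E\setminus E$. By Proposition \ref{prop:tame}\ref{t:dim}, $\dim N<k$, so $B\setminus N$ contains an open ball $U_0$.

We claim that $\sigma(U_1)$ is open in $(S,\rho)$ for every open $U_1\subseteq U_0$. Let $u\in U_1$, and let $x_j\in S$ satisfy $\rho(x_j,\sigma(u))\to0$. Then $x_j\in O$ for large $j$, and
\[
(H(x_j),\Delta(x_j))\to(H(\sigma(u)),0)\notin\cl E.
\]
It follows that $x_j\in\sigma(B)$ for large $j$. The continuous injection $\sigma$ is a homeomorphism from the compact set $B$ onto $(\sigma(B),\rho)$. Thus $x_j\in\sigma(U_1)$ for large $j$, as claimed.

\emph{Step 2: property \ref{S3}.} For nonempty $J\subseteq[q]$, put $g_J:=(g_i)_{i\in J}$. The rank of a $C^1$ map is constant on the open set where it is largest. After shrinking $U_0$ finitely many times, every $g_J$ therefore has constant rank on $U_0$.

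Fix $u_1\in U_0$. By Lemma \ref{lem:span}\ref{s:grad}, there is an inclusion-minimal set $J$ with $0\in\conv\{\nabla g_i(u_1)\mid i\in J\}$. By Carathéodory's theorem these gradients are affinely independent, and $\sum_{i\in J}\lambda_i\nabla g_i(u_1)=0$ with all $\lambda_i>0$. In particular, $|J|\le k+1$, and $g_J$ has rank $|J|-1$ on $U_0$.

By the constant rank theorem, $g_J$ maps a neighborhood of $u_1$ into a $C^1$ hypersurface of $\R^J$ whose normal at $g_J(u_1)$ is $\lambda$. (For $|J|=1$ this hypersurface is a point.) So there is a $C^1$ function $\chi$ with $\chi\circ g_J=0$ near $u_1$ and $\nabla\chi(g_J(u_1))=\lambda$. All partial derivatives of $\chi$ are positive on a small ball around $g_J(u_1)$. Within that ball, no zero of $\chi$ is smaller than another zero in every coordinate. Hence, for a small open ball $U_1\subseteq U_0$ around $u_1$, the set $V:=\sigma(U_1)$ satisfies \ref{S3} with $T':=\{y^i\mid i\in J\}$. It is $\rho$-open by Step 1.
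\end{proof}

We can now pass to global statements. For $\delta>0$, define
\[
S_\delta:=\big\{\bar x\in S\ \big|\ \forall\,x\in S\setminus\{\bar x\}\ \ \exists\,y\in Y:\ h_x>h_{\bar x}\text{ on }Y_\delta(y)\big\}.
\]
These sets form a definable family and increase as $\delta\downarrow0$. The \emph{exceptional set} is
\[
Z:=\{\bar x\in S\mid\text{no neighborhood of $\bar x$ in $(S,\rho)$ is $d$-separated}\}.
\]

\begin{Theorem}\label{thm:abstract}
Under Assumption \ref{ass:h}, the following statements hold.
\begin{enumerate}
\item\label{a:Z} $Z$ is definable, it is closed and nowhere dense in $(S,\rho)$, and $\dim Z<d$.
\item\label{a:loc} Every point of $S\setminus Z$ has a $\rho$-neighborhood contained in some $S_\delta$. Hence every $\rho$-compact subset of $S\setminus Z$ is contained in some $S_\delta$.
\item\label{a:rate} The quantities $\Hd(S\setminus S_\delta)$ and $\sup_{x\in S}\rho(x,S_\delta)$ tend to $0$ as $\delta\downarrow0$. If the structure is polynomially bounded, both are $O(\delta^\gamma)$ for some $\gamma>0$.
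\end{enumerate}
Here $\Hd$ refers to the Euclidean metric of $\R^n$, and $0<\Hd(S)<\infty$.
\end{Theorem}

\begin{proof}
(i) The statement that some open $\rho$-ball around $\bar x$ is $d$-separated is first-order, because the sizes of $T$ and $T'$ are bounded. Thus $Z$ is definable, and it is closed by its definition. Lemma \ref{lem:open}, with $A=O$ an arbitrary open $\rho$-ball, shows that $S\setminus Z$ is dense. If $\dim Z=d$, the same lemma with $O=S$ and $A=Z$ would give a nonempty, $\rho$-open, $d$-separated subset of $Z$. This is impossible.

(ii) Let $x_0\in S\setminus Z$, and let the open $\rho$-ball $V$ of radius $r$ around $x_0$ satisfy \ref{S1} with the constant $\delta_0$. Take $\eta$ from Lemma \ref{lem:dom}\ref{d:gap} for $x_0$ and $r$. Choose $\delta\in(0,\delta_0]$ such that $|h_x(y)-h_x(y')|\le\eta/4$ for all $x\in\Omega$ whenever $\|y-y'\|\le\delta$.

We show that every $\bar x\in S$ with $\rho(\bar x,x_0)<\min\{r,\eta/2\}$ belongs to $S_\delta$. Let $x\in S\setminus\{\bar x\}$. If $x\in V$, we use \ref{S1}. If $x\notin V$, there is $y\in Y$ with $h_x(y)>h_{x_0}(y)+\eta$. Then $h_x(y)-h_{\bar x}(y)>\eta/2$, and so $h_x>h_{\bar x}$ on $Y_\delta(y)$.

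(iii) By (i) and (ii), the increasing union of the sets $S_\delta$ is dense in the totally bounded space $(S,\rho)$. It therefore contains a finite $\varepsilon$-net of $S$ for each $\varepsilon>0$. Hence the definable function $\delta\mapsto\sup_{x\in S}\rho(x,S_\delta)$ tends to $0$, and Proposition \ref{prop:tame}\ref{t:poly} gives its rate.

We turn to the measure. If $d=0$, then $S$ is finite and nonempty, $Z=\emptyset$, and $S_\delta=S$ for small $\delta$. Let $d\ge1$. Cells of dimension less than $d$ are $\Hd$-null, and cells of dimension $d$ have positive measure. By the Cauchy--Binet formula, each $d$-dimensional cell of $S$ splits into finitely many definable parts $D$, on each of which some coordinate projection $\pi:\R^n\to\R^d$ has tangential Jacobian at least $\binom nd^{-1/2}$. The fibers of $\pi|_D$ are discrete, so their cardinalities are bounded by Proposition \ref{prop:tame}\ref{t:unif}. The area formula yields a constant $c_1$ such that
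\begin{equation}\label{eq:area}
\vol(\pi(A))\le\Hd(A)\le c_1\vol(\pi(A))\qquad\text{for all definable }A\subseteq D.
\end{equation}
In particular, $\Hd(S)<\infty$. The sets $S\setminus S_\delta$ decrease to a subset of the null set $Z$, and thus $\Hd(S\setminus S_\delta)\to0$.

For the rate, fix $D$ and $\pi$, and put $A_\delta:=\pi(D\setminus S_\delta)$. Let $\iota(\delta)$ be the supremum of all $t>0$ for which $A_\delta$ contains a translate of $[-t,t]^d$, and let $\iota(\delta)=0$ if there is no such $t$. The function $\iota$ is definable and tends to $0$ by \eqref{eq:area}. In view of Proposition \ref{prop:tame}\ref{t:poly} and \eqref{eq:area}, it suffices to prove $\vol(A_\delta)=O(\iota(\delta))$.

Let $t>\iota(\delta)$, and let $b_1,\dots,b_d$ be the standard basis of $\R^d$. Define
\[
A^0:=A_\delta,\qquad A^j:=\{u\mid u+[-t,t]b_j\subseteq A^{j-1}\}\quad\text{for }j\in[d].
\]
Then $A^d=\emptyset$. By Proposition \ref{prop:tame}\ref{t:unif}, a line parallel to $b_j$ meets $A^{j-1}$ in at most $\nu$ intervals or points, where $\nu$ does not depend on $\delta$, $t$ or the line. Such a line meets $A^{j-1}\setminus A^j$ in a set of length at most $2\nu t$. All these sets lie in the bounded set $\pi(\Omega)$, so Fubini's theorem gives $\vol(A^{j-1}\setminus A^j)\le c_2t$ with a fixed constant $c_2$. We sum over $j$ and let $t\downarrow\iota(\delta)$.
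\end{proof}

Call a set $T\subseteq Y$ \emph{$\delta$-dense} if it meets $Y_\delta(y)$ for every $y\in Y$. For a finite set $T$, consider the multiobjective problem with the componentwise order
\begin{equation}\label{mp}\tag{$\mathcal{MP}_T$}
\min_{x\in\Omega}\ \big(h(x,y)\big)_{y\in T}.
\end{equation}
The last result of this section explains the role of the sets $S_\delta$.

\begin{Proposition}\label{prop:grid}
Let $\bar x\in S_\delta$, and let $T\subseteq Y$ be finite and $\delta$-dense. Then
\begin{equation}\label{eq:determine}
\forall\,x\in\Omega:\qquad h_x\le h_{\bar x}\text{ on }T\quad\Longrightarrow\quad h_{\bar x}\le h_x\text{ on }Y.
\end{equation}
In particular, $\bar x$ is a minimal solution of \eqref{mp}.
\end{Proposition}

\begin{proof}
Suppose that $h_x\le h_{\bar x}$ on $T$, and choose $s\in S$ with $h_s\le h_x$. If $s\ne\bar x$, then $h_s>h_{\bar x}$ on some $Y_\delta(y)$, and hence at a point of $T$. This is a contradiction. Thus $s=\bar x$, which proves \eqref{eq:determine}.
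\end{proof}

\section{Exactness of the Vectorization Scheme}\label{sec:exact}

We return to \eqref{sp} under Assumption \ref{ass:sp}. To apply Section \ref{sec:families}, we use the well-known scalarization of the set relation by the functional of Gerth and Weidner \cite{GW},
\[
\psi(z):=\min\{t\in\R\mid te-z\in K\}.
\]
This functional is definable, finite, sublinear and monotone for $\preceq_K$. In particular, it is Lipschitz with some constant $L$. Fix a compact definable set $Y\subseteq\R^m$ containing $F(\Omega)$, for instance a box, and put
\begin{equation}\label{eq:h}
h(x,y):=\min_{a\in F(x)}\psi(a-y).
\end{equation}
For every $t\in\R$ we have
\begin{equation}\label{eq:level}
\begin{aligned}
h(x,y)\le t\quad&\Longleftrightarrow\quad y+te\in F(x)+K,\\
h(x,y)<t\quad&\Longleftrightarrow\quad y+te\in F(x)+\Int K.
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:h}
The function \eqref{eq:h} satisfies Assumption \ref{ass:h}. For $x,x'\in\Omega$, the relation $F(x)\preceq^\ell_KF(x')$ is equivalent to $h_x\le h_{x'}$, and
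\[
L^{-1}\rho(x,x')\le d_H\big(F(x)+K,F(x')+K\big)\le\|e\|\,\rho(x,x').
\]
\end{Lemma}

\begin{proof}
The function $h$ is definable, bounded and $L$-Lipschitz in $y$. It is lower semicontinuous in $x$ because $\gph F$ is compact. If $F(x')\subseteq F(x)+K$, then $h_x\le h_{x'}$ by \eqref{eq:level}. Conversely, suppose that $h_x\le h_{x'}+t$. Every $y\in F(x')$ lies in $Y$ and has $h_{x'}(y)\le0$, so $F(x')+te\subseteq F(x)+K$. For $t=0$ this completes the equivalence. For $t=\rho(x,x')$ it gives, by symmetry, the upper bound for $d_H$. The lower bound holds because $h(x,y)$ is also the minimum of the $L$-Lipschitz function $\psi(\cdot-y)$ over $F(x)+K$.
\end{proof}

The $h$-minimal points are therefore exactly the type-one minimal solutions. The set $S$ contains one solution for each minimal value, and $(S,\rho)$ is, up to equivalence of metrics, the space of minimal values with the Hausdorff distance. Dimensions and measures of sets of minimal values are understood through $S$. By Lemma \ref{lem:dom}\ref{d:dom}, every value of $F$ is dominated by the value at a point of $S$.

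The next lemma converts points of $Y$ into slack vectors.

\begin{Lemma}\label{lem:slack}
Let $\bar x\in\Omega'\subseteq\Omega$, and let $T\subseteq Y$ satisfy $1\le|T|\le p$. Consider \eqref{vp} with $\Omega'$ in place of $\Omega$.
\begin{enumerate}
\item\label{k:weak} If no $x\in\Omega'$ satisfies $h_x<h_{\bar x}$ on $T$, then $\bar x\in\wargmin_x\eqref{vp}$.
\item\label{k:min} If the implication in \eqref{eq:determine} holds for all $x\in\Omega'$, then $\bar x\in\argmin_x\eqref{vp}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $T=\{z^1,\dots,z^p\}$, with repetitions if necessary. By \eqref{eq:level}, there are $\bar y^i\in\Min(F(\bar x),K)$ with $\bar y^i\preceq_Kz^i+h(\bar x,z^i)e$. Let $x\in\Omega'$ and $y^1,\dots,y^p\in F(x)$.

If $\bar y^i-y^i\in\Int K$ for all $i$, then \eqref{eq:level} gives $h_x<h_{\bar x}$ on $T$. This proves (i).

If $y^i\preceq_K\bar y^i$ for all $i$, then \eqref{eq:level} gives $h_x\le h_{\bar x}$ on $T$. Under the hypothesis of (ii), we obtain $F(x)\subseteq F(\bar x)+K$. So there are $a^i\in F(\bar x)$ with $a^i\preceq_Ky^i\preceq_K\bar y^i$. Since $\bar y^i$ is minimal and $K$ is pointed, $y^i=\bar y^i$. This proves (ii).
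\end{proof}

We arrive at the main theorem. Let
\[
R_p:=S\cap\argmin_x\eqref{vp}.
\]
This definable set represents the minimal values that are recovered exactly at level $p$.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:sp} hold. Let $S\subseteq\argmina\eqref{sp}$ be a definable set containing exactly one solution for each minimal value, and let $d=\dim S$. Then the exceptional set $Z\subseteq S$ is definable, closed and nowhere dense in $(S,\rho)$, and $\dim Z<d$. Moreover:
\begin{enumerate}
\item Every point of $S\setminus Z$ has a $\rho$-neighborhood contained in some $R_p$. In particular,
\[
S\setminus Z\ \subseteq\ \bigcup_{p\in\N}\argmin_x\eqref{vp}\ \subseteq\ \argminb\eqref{sp},
\]
and every $\rho$-compact subset of $S\setminus Z$ lies in $\argmin_x\eqref{vp}$ for a single $p$.
\item The quantities $\Hd(S\setminus R_p)$ and $\sup_{x\in S}\rho(x,R_p)$ tend to $0$ as $p\to\infty$.
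\item If the structure is polynomially bounded, for instance if $\gph F$ and $K$ are semialgebraic, both quantities are $O(p^{-\gamma})$. The exponent $\gamma>0$ and the implied constant depend on the data.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:h}, Theorem \ref{thm:abstract} applies, and its first part gives the properties of $Z$. Since $Y\subseteq\R^m$ is bounded, there is $c>0$ such that, for every $p$, the set $Y$ has a $\delta_p$-dense subset with at most $p$ points, where $\delta_p:=cp^{-1/m}$. Proposition \ref{prop:grid} and Lemma \ref{lem:slack}\ref{k:min} then give
\[
S_{\delta_p}\subseteq R_p.
\]
All assertions now follow from Theorem \ref{thm:abstract}\ref{a:loc}, \ref{a:rate} and from \eqref{eq:known}.
\end{proof}

\begin{Remark}
The hypotheses of Lemma \ref{lem:slack} depend only on $h_{\bar x}$. Hence the scheme recovers every solution whose value is represented in $S\setminus Z$, and not just the representative. If each minimal value is attained at only one point, then $S=\argmina\eqref{sp}$. If in addition $F$ is continuous, then $\rho$ induces the Euclidean topology on $S$, by the compactness of $\Omega$. In this case Theorem \ref{thm:main} is a statement about the full set of type-one minimal solutions in the decision space.
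\end{Remark}

The size of $p$ in Theorem \ref{thm:main} is due to distant competitors. Against nearby ones, a number of slack vectors that depends only on $d$ is enough.

\begin{Theorem}\label{thm:local}
In the setting of Theorem \ref{thm:main}, let $\bar x\in S\setminus Z$. Then there is $\eta>0$ such that
\begin{equation}\label{eq:local}
\bar x\in\wargmin_x(\VP_{d+1})\qquad\text{and}\qquad\bar x\in\argmin_x(\VP_{\max\{1,2d\}})
\end{equation}
hold when $\Omega$ is replaced by $\Omega_\eta:=\{x\in\Omega\mid F(x)\preceq^\ell_KF(\bar x)+\eta e\}$. Furthermore:
\begin{enumerate}
\item If $F$ is continuous at $\bar x$, then $\Omega_\eta$ is a Euclidean neighborhood of $\bar x$ in $\Omega$. Thus \eqref{eq:local} holds in the sense of local solutions.
\item If $\gph F$ is convex, then \eqref{eq:local} holds for $\Omega$ itself.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $V$ be a $d$-separated neighborhood of $\bar x$, with associated sets $T$ and $T'$. By Lemma \ref{lem:dom}\ref{d:gap}, there is $\eta>0$ such that $V$ contains every $s\in S$ with $h_s\le h_{\bar x}+\eta$.

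Let $x\in\Omega_\eta$, and choose $s\in S$ with $h_s\le h_x$. By \eqref{eq:level}, $h_x\le h_{\bar x}+\eta$, and hence $s\in V$. If $h_x<h_{\bar x}$ on $T'$, then $s\ne\bar x$ and \ref{S3} is violated. If $h_x\le h_{\bar x}$ on $T$, then \ref{S2} forces $s=\bar x$, so that $h_{\bar x}\le h_x$. Lemma \ref{lem:slack} with $\Omega'=\Omega_\eta$ now gives \eqref{eq:local}.

Choose $r>0$ with $\eta e+r\B\subseteq K$. Then $x\in\Omega_\eta$ whenever $F(\bar x)\subseteq F(x)+r\B$, which proves (i).

For (ii), let $(\bar x,\bar y^1,\dots,\bar y^p)$ be one of the two solutions just found. Suppose that a feasible point $(x,y^1,\dots,y^p)$ with $x\in\Omega$ contradicts its weak minimality or its minimality, respectively. For $t\in(0,1]$, the convex combination of the two points with weight $t$ on the latter is feasible and gives the same contradiction. Its first component $x_t$ satisfies $F(x_t)\supseteq(1-t)F(\bar x)+ty^1$. For small $t$ we thus have $F(\bar x)\subseteq F(x_t)+r\B$, so $x_t\in\Omega_\eta$. This contradicts the first part of the proof.
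\end{proof}

Section \ref{sec:families} also applies to other vectorizations and other set relations. Recall that the upper set less relation is given by $A\preceq^u_KB:\Leftrightarrow A\subseteq B-K$. The set less relation is the conjunction of $\preceq^\ell_K$ and $\preceq^u_K$.

\begin{Corollary}\label{cor:others}
Let Assumption \ref{ass:sp} hold, and consider one of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The relation is $\preceq^\ell_K$, and $Y$ and $h$ are as in \eqref{eq:h}.
\item The relation is $\preceq^\ell_K$, all sets $F(x)+K$ are convex, $Y$ is the set of unit vectors in the dual cone of $K$, and $h(x,v):=\min_{a\in F(x)}v^\top a$.
\item The relation is $\preceq^u_K$, $F$ is continuous, $Y$ is as in \textup{(a)}, and $h(x,y):=-\min_{a\in F(x)}\psi(y-a)$.
\item The relation is the set less relation, $F$ is continuous, and $h$ consists of the functions from \textup{(a)} and \textup{(c)} on two disjoint copies of $Y$.
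\end{enumerate}
In each case Assumption \ref{ass:h} holds, and the $h$-minimal points are the type-one minimal solutions for the given relation. Let $S$, $d$ and $Z$ be as in Section \ref{sec:families}. For every $\rho$-compact set $Q\subseteq S\setminus Z$ there is $\delta>0$ such that, for every finite $\delta$-dense set $T$, all points of $Q$ are minimal solutions of \eqref{mp}. If the structure is polynomially bounded, the points of $S$ that are not minimal for \eqref{mp} have $\Hd$-measure $O(\delta^\gamma)$ for some $\gamma>0$, uniformly over all finite $\delta$-dense sets $T$.
\end{Corollary}

\begin{proof}
Case (a) is covered by Lemma \ref{lem:h}. In cases (b) and (c), $h$ is definable, bounded and uniformly Lipschitz in its second argument. In (b), it is lower semicontinuous in $x$ because $\gph F$ is compact. The separation theorem shows that $h_x\le h_{x'}$ is equivalent to $F(x')\subseteq F(x)+K$. In (c), $h$ is continuous in $x$, and $h(x,y)\ge t$ is equivalent to $y+te\in F(x)-K$. As in Lemma \ref{lem:h}, it follows that $h_x\le h_{x'}$ is equivalent to $F(x)\subseteq F(x')-K$. Case (d) combines (a) and (c). The conclusions follow from Theorem \ref{thm:abstract} and Proposition \ref{prop:grid}.
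\end{proof}

Case (b) is the scheme of \cite{ER}. Case (c) includes the robust counterparts $F(x)=f(x,U)$ of \cite{EIS,EQ}, whenever $f$ is continuous and definable and both $\Omega$ and $U$ are compact and definable.

In the remainder of the section we show that the restrictions in Theorems \ref{thm:main} and \ref{thm:local} are needed. All examples have the following form. We take $m=2$, $e=(0,1)$ and $K=\{(u,r)\mid r\ge2|u|\}$, a cone that is linearly isomorphic to $\R^2_+$. For a compact set $I\subseteq\R$ and $1$-Lipschitz functions $f_x:I\to\R$, we put
\[
F(x):=\{(u,f_x(u))\mid u\in I\}.
\]
If $u,u'\in I$ and $(u,r)-(u',f_x(u'))\in K$, then $r\ge f_x(u)+|u-u'|$. Therefore, for $u\in I$, the point $(u,r)$ lies in $F(x)+K$ exactly if $r\ge f_x(u)$. It lies in $F(x)+(K\setminus\{0\})$, or equivalently in $F(x)+\Int K$, exactly if $r>f_x(u)$. This has three consequences:
\begin{itemize}
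\item $F(x)\preceq^\ell_KF(\bar x)$ holds if and only if $f_x\le f_{\bar x}$.
\item $\bar x$ is weakly minimal if and only if it is type-two minimal, and this means that no $x$ has $f_x<f_{\bar x}$ on $I$.
\item $\bar x\in\wargmin_x\eqref{vp}$ if and only if there is $T\subseteq I$ with $1\le|T|\le p$ such that no $x$ has $f_x<f_{\bar x}$ on $T$.
\end{itemize}

We begin with the number $d+1$ in Theorem \ref{thm:local}.

\begin{Example}\label{ex:simplex}
Let $\Omega=[-\frac1{2n},\frac1{2n}]^n$ and $I=\{0,1,\dots,n\}$. Put $f_x(i):=x_i$ for $i\in[n]$, and $f_x(0):=-\sum_ix_i$. The values of each $f_x$ add up to zero, so these functions are pairwise incomparable. Thus $S=\Omega$ and $d=n$. Any $n$ of the $n+1$ linear forms $x\mapsto f_x(i)$ are linearly independent and can be strictly decreased together. Hence no interior point of $\Omega$ belongs to a local weakly minimal solution of $(\VP_d)$.
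\end{Example}

Next, the exceptional set can be nonempty even for polynomial data.

\begin{Example}\label{ex:Z}
Let $\Omega=[0,\frac12]$, $I=[0,1]$ and $f_x(u):=x\big(x^3-(u-x)^2\big)$. We have $f_0=0$, and $f_x(x)=x^4>0$ for $x>0$. Thus $0$ is type-one minimal and is the only point with its value. For each fixed $u\in I$, however, $f_x(u)<0$ for all small $x>0$. It follows that $0\notin\wargmin_x\eqref{vp}$ for every $p$. Hence $0\in Z$, and Theorem \ref{thm:main} forces $d=1$ and $\dim Z=d-1$.
\end{Example}

The third example shows that $p$ can be unbounded, that there is no universal exponent $\gamma$, and that the theorem fails for the two weaker solution concepts.

\begin{Example}\label{ex:rate}
Fix $q\in\N$. Let $\Omega=[-\frac12,1]\cup[2,3]$ and $I=[0,1]\cup\{3\}$. With $u\in[0,1]$, define
\[
\begin{array}{lll}
f_x(u):=-\max\{x,0\}^q,\quad&f_x(3):=x,\quad&\text{if }x\in[-\frac12,1],\\[2pt]
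f_x(u):=-|u-(x-2)|,\quad&f_x(3):=-1,\quad&\text{if }x\in[2,3].
\end{array}
\]
The mapping $F$ is semialgebraic and Lipschitz. The functions $f_x$ with $x\in(0,1]\cup[2,3]$ are pairwise incomparable. For $x\le0$, the function $f_x$ lies above $f_2$ and differs from it, but no member of the family is strictly smaller than $f_x$ on all of $I$. Hence
\[
S=\argmina\eqref{sp}=(0,1]\cup[2,3],\qquad\argminb\eqref{sp}=\wargmin\eqref{sp}=\Omega.
\]
If $T\subseteq I$ has at most $p$ points, some $c\in[0,1]$ has distance at least $1/(2p)$ from $T$. Then $f_{2+c}<f_x$ on $T$ whenever $-\frac12\le x<(2p)^{-1/q}$. So none of these points $x$ belongs to $\wargmin_x\eqref{vp}$, and in particular
\[
\mathcal H^1(S\setminus R_p)\ge(2p)^{-1/q}.
\]
Moreover, no problem \eqref{vp} finds any point of $[-\frac12,0]$. This interval consists of type-two minimal solutions with pairwise different values, and it has full dimension in $\argminb\eqref{sp}$.
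\end{Example}

Finally, smoothness is no substitute for definability.

\begin{Example}\label{ex:smooth}
Let $\Omega=I=[0,1]$. We construct a $C^\infty$ function $(x,u)\mapsto f_x(u)$ for which all three solution sets of \eqref{sp} coincide with a set $C$ of positive Lebesgue measure, different points of $C$ have different values, and $\bigcup_p\wargmin_x\eqref{vp}$ is null and meager in $C$.

Start from $[0,1]$. At step $j\in\N$, replace each current interval by $j+1$ disjoint closed subintervals of equal length, labeled $0,\dots,j$, that together retain the fraction $1-4^{-j}$ of its length. The limit set $C$ has positive measure. Its points $x$ correspond bijectively to their label sequences $(\omega_j(x))_{j\in\N}$. Under normalized Lebesgue measure on $C$, the labels are independent and uniformly distributed.

Put $\varphi_{j,0}:=0$. For $i\in[j]$, let $\varphi_{j,i}:I\to[-1,1]$ be smooth, equal to $1$ at the midpoint of the interval $(\frac{i-1}j,\frac ij)$, and equal to $-1$ outside this interval. For distinct $i,i'\in\{0,\dots,j\}$, the maximum of $\varphi_{j,i}-\varphi_{j,i'}$ is at least $1$. Using cutoff functions in $x$, choose $r_j>0$ and smooth functions $\phi_j:\Omega\times I\to[-1,1]$ such that
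\[
\phi_j(x,\cdot)=\varphi_{j,\omega_j(x')}\qquad\text{whenever }x'\in C\text{ and }|x-x'|<r_j.
\]
Let $b\ge0$ be a smooth function on $\Omega$ with zero set $C$, and define
\[
f_x(u):=b(x)+\sum_{j\in\N}s_j\phi_j(x,u).
\]
We take the numbers $s_j>0$ so small that the series converges in $C^\infty$ and each $f_x$ is $1$-Lipschitz. We also require that $s_{j+1}\le s_j/4$, and that $s_j\le2^{-j-2}b(x)$ for all $x\in\Omega$ at distance at least $r_j$ from $C$.

Let $x\notin C$, and let $x'\in C$ be a nearest point. Only the terms with $r_j\le|x-x'|$ differ in the two series, so $f_x-f_{x'}\ge b(x)/2>0$. Now let $x,x'\in C$ be distinct, and let $j$ be the first index at which their labels differ. Then
\[
\max_I\,(f_x-f_{x'})\ge s_j-2\sum_{i>j}s_i\ge s_j/3>0.
\]
So the functions $f_x$, $x\in C$, are pairwise incomparable, and all three solution sets equal $C$.

Suppose that $\bar x\in C$ has $\omega_j(\bar x)=0$ for some $j>p$. A set $T\subseteq I$ with $|T|\le p$ misses one of the intervals $(\frac{i-1}j,\frac ij)$. Changing the $j$-th label of $\bar x$ to this $i$ gives a point $x\in C$ with $f_x=f_{\bar x}-s_j$ on $T$. Consequently,
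\[
\wargmin_x\eqref{vp}\subseteq\{x\in C\mid\omega_j(x)\ne0\text{ for all }j>p\}.
\]
The set on the right is closed and nowhere dense in $C$, and its relative measure is $\prod_{j>p}\frac j{j+1}=0$.
\end{Example}

\section{Conclusions}\label{sec:concl}

For set optimization problems with a compact graph and tame data, the vectorization scheme of \cite{EQR} reaches all minimal values outside a lower-dimensional set exactly, each at a finite level. No convexity is needed for this. For continuous objectives, at most $n+1$ slack vectors suffice for local weak minimality at these values. Equality of the full solution sets for one fixed $p$ is false in this generality, as Examples \ref{ex:Z} and \ref{ex:rate} show, and Example \ref{ex:smooth} shows that tameness cannot simply be dropped. Our proofs give no explicit values for the exponent $\gamma$ or for the constants. Estimating them from a polynomial description of the data would turn Theorem \ref{thm:main} into an a priori rule for choosing $p$.

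\end{document}
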